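# A Sharp Threshold for Shortcuts in Self-Distillation of Gaussian Process Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borup and Andersen (2023) define four self-distillation procedures for Gaussian processes. For three of them they replace $t$ distillation steps, exactly or approximately, by a single fit. We determine how far the fourth, data-centric classification with the continuous Bernoulli likelihood, can be shortened. If the largest eigenvalue of the kernel matrix is at most 6, its predictions can be approximated with a number of fits independent of $t$. If 6 is replaced by any larger constant, approximating one predicted probability to constant accuracy is PSPACE-hard, even for the linear kernel. The cause is the normalizing constant that makes the model well-specified: without it, distillation of plug-in predictions has a shortcut for every kernel. The same threshold governs convergence. Plug-in predictions always converge, whereas above 6 posterior-averaged predictions can make decision boundaries rotate forever, and even follow any vector field on a torus that respects the symmetry between the two classes.

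## 1 Introduction and Problem Setting

In this paper we prove lower bounds for self-distillation of Gaussian process (GP) classifiers. Borup and Andersen (2023) introduced *data-centric* self-distillation, which refits a GP to its own predictions, and *distribution-centric* self-distillation, which uses the posterior as the next prior. For regression they solve both recursions in closed form. For distribution-centric classification they propose to approximate $t$ steps by one fit with the kernel $tk$.

Data-centric classification is the exception. Its targets lie in $[0,1]$ after the first step, so they replace the Bernoulli likelihood by the continuous Bernoulli likelihood and call the result C-GPC. They find no closed form for it, and its cost grows linearly in $t$. We ask two questions about this remaining case.

**Can the steps be skipped?** By a *shortcut* we mean an algorithm that approximates the predictions of step $t$ to accuracy $\varepsilon$ in time polynomial in the size of the data, $1/\varepsilon$ and $\log t$. This covers efficiently evaluable closed forms, and any scheme that uses polynomially many fits with efficiently computable hyperparameters.

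**Do the steps converge?** Two kinds of targets are proposed for C-GPC: the sigmoid of the posterior mode (*plug-in*), and the posterior average of the sigmoid (*averaged*). A single model has the same decision boundary under both. Their behavior under iteration turns out to be very different.

Write $\|K\|$ for the largest eigenvalue of the kernel matrix. Our **contributions** are the following.

- C-GPC has a shortcut when $\|K\|\le 6$. For every $\kappa>6$, it has none on the class $\|K\|\le\kappa$ unless $\mathsf P=\mathsf{PSPACE}$. Unconditionally, a predicted class can change $2^{\Omega(\sqrt N)}$ times on $N$ training points.
- With the ordinary Bernoulli likelihood and plug-in targets, $t$ steps can be replaced by $n$ steps with kernel $(n/t)k$. The mean squared error is at most $4/\sqrt n$ for every kernel and dataset.
- C-GPC with plug-in targets always converges. With averaged targets and $\kappa>6$, it can imitate arbitrary dynamics, including perpetual rotation.

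These are worst-case results. The hard instances have growing dimension and exponentially small couplings, and we make no claim about typical data.

Section 2 fixes notation. Section 3 gives the two shortcuts, and Section 4 gives the lower bounds and examples. Earlier work is discussed in Section 5. Auxiliary lemmas and all proofs are in the appendix.

## 2 Preliminaries

We have inputs $x_1,\dots,x_N$, labels $y_0\in\{0,1\}^N$ and a prior $\mathcal{GP}(0,k)$ with kernel matrix $K$. Scalar functions act on vectors coordinatewise, and $|\cdot|$ is the Euclidean norm.

### 2.1 Gaussian Process classification

Let $\sigma$ be the logistic function and $s=\sigma-\frac12$. Let $C$ be the normalizing constant of the continuous Bernoulli distribution. Proposition 4.1 of Borup and Andersen (2023) and the classical partial fraction expansions give

$$
\begin{aligned}
\rho(f)&:=\frac{d}{df}\log C(\sigma(f))=\frac1f-\frac1{\sinh f}=\sum_{j\ge1}\frac{2(-1)^{j+1}f}{f^2+j^2\pi^2},\\
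\mu(f)&:=s(f)-\rho(f)=\frac12\coth\frac f2-\frac1f=\sum_{j\ge1}\frac{2f}{f^2+4j^2\pi^2}.
\end{aligned}
$$

Thus $|\mu|<\frac12$, $0<\mu'\le\frac1{12}$ and $\rho(f)=f/6-7f^3/360+\cdots$. By the alternating series test, every odd Taylor coefficient of $\rho$ is nonzero, and $\rho(f)/f$ has negative derivative for $f>0$.

Given centered targets $z=y-\frac12$, the Laplace approximation $\mathcal N(f,\Sigma)$ is determined by

$$
f=K\,(z-g(f)),\qquad \Sigma=(I+KW)^{-1}K,\qquad W=\operatorname{diag}g'(f). \tag{1}
$$

Here $g=s$ for the Bernoulli likelihood and $g=\mu$ for the continuous Bernoulli likelihood. This form allows singular $K$. If $f_i=x_i\cdot w$ with prior $w\sim\mathcal N(0,\Pi^{-1})$, then (1) reads

$$
\Pi w+\sum_i x_i\,g(x_i\cdot w)=\sum_i x_iz_i,\qquad
\Sigma_{ii}=x_i^\top\Big(\Pi+\sum_j g'(x_j\cdot w)\,x_jx_j^\top\Big)^{-1}x_i. \tag{2}
$$

The linear kernel is the case $\Pi=I$.

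### 2.2 Data-centric self-distillation

Let $S(f,v)=\mathbb E\,s(f+\sqrt v Z)$ with $Z$ standard normal. Step $t$ applies (1) to $z_{t-1}$ and returns

$$
z_{t,i}=S(f_i,\chi\Sigma_{ii}),\qquad y_t=z_t+\tfrac12 .
$$

The averaged rule is $\chi=1$ and the plug-in rule is $\chi=0$. Borup and Andersen use the first in their main text and allow both in their appendix. C-GPC takes $g=s$ at step 1 and $g=\mu$ afterwards. The kernel stays fixed.

A run is *$\varepsilon$-inexact* if each $z_t$ lies in $[-\frac12,\frac12]^N$ and is within $\varepsilon$ of the exact step applied to $z_{t-1}$. By Lemma A.1, this covers rounding and small perturbations of $K$, such as a jitter that makes $K$ invertible.

## 3 Shortcuts for Data-centric Self-Distillation

### 3.1 Continuous Bernoulli Likelihood

Up to the value $1/\rho'(0)=6$, the predictions collapse to $\frac12$ at a rate that does not depend on the data.

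**Proposition 3.1.** *There is an absolute constant $c_0$ such that, if $\|K\|\le6$, then C-GPC satisfies $\frac1N|z_t|^2\le c_0/t$ for all $t\ge1$ under either rule.* (Proof in Appendix B.1.)

This gives a shortcut. If $t>c_0N/\varepsilon^2$, answer $\frac12$. Otherwise run the procedure, for which polynomially many bits suffice by Lemma A.1.

### 3.2 Bernoulli Likelihood

If the normalizing constant is dropped, no restriction on the kernel is needed. Let $y_t^{\mathrm B}(K)$ be the predictions after $t$ plug-in steps that all use $g=s$.

**Proposition 3.2.** *For every $K\succeq0$, all labels and all integers $1\le n\le t$,*

$$
\frac1N\Big|\,y^{\mathrm B}_t(K)-y^{\mathrm B}_n\big(\tfrac ntK\big)\Big|^2\le\frac4{\sqrt n}.
$$

(Proof in Appendix B.2.)

In particular, $\lceil16N^2/\varepsilon^4\rceil$ fits determine every training prediction to accuracy $\varepsilon$, whatever $t$ and $K$ are.

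## 4 Lower Bounds for Data-centric Self-Distillation

Fix $\kappa>6$ and a rational $\lambda$ with $\frac1{2\kappa}<\lambda<\min(\frac1{12},\frac1\kappa)$. Implied constants may depend on $\kappa$ and $\lambda$. Appendix A.2 shows that there is a unique $R>0$ with

$$
\lambda R=\frac1{2\pi}\int_0^{2\pi}\rho(R\cos\alpha)\cos\alpha\,d\alpha, \tag{3}
$$

and that $R\to\infty$ as $\kappa\to\infty$.

Write $e(\alpha)=(\cos\alpha,\sin\alpha)$, and $\mathbf e(\theta)=(e(\theta_1),\dots,e(\theta_n))$ for $\theta\in\mathbb R^n$. For $m$ divisible by 4, a *ring with axis* $\vartheta$ consists of the $m$ points $e(\vartheta+(2j+1)\pi/m)$ in a coordinate plane. A point has label 1 exactly when its inner product with $e(\vartheta)$ is positive.

With prior precision $m\lambda I$, distillation drives the weight vector of a ring to length about $R$ and has almost no effect on its direction. Very weak couplings between rings can therefore move the decision boundaries a long way.

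### 4.1 Hardness of Prediction

We first show that coupled rings perform gradient descent on their angles.

**Proposition 4.1.** *Let $V(\theta)=\mathbf e(\theta)^\top B\,\mathbf e(\theta)$ with $B$ symmetric and $\|B\|\le1$. Let $\theta^0\in\mathbb R^n$ and $0<\varepsilon<\frac12$. There is a dataset of $O(n\log(n/\varepsilon))$ rational points in $\mathbb R^{4n}$, whose linear kernel has $\|K\|\le\kappa$, with the following property.*

*For either rule there are $h,\varepsilon'\in[(\varepsilon/n)^{O(1)},\varepsilon]$ and $t_0=O(\log(n/\varepsilon))$ such that every $\varepsilon'$-inexact run of C-GPC determines angles $\theta_t\in\mathbb R^n$, $t\ge t_0$, for which:*

1. *$|\theta_{t_0}-\theta^0|\le\varepsilon$ and $|\theta_{t+1}-\theta_t+h\nabla V(\theta_t)|\le h\varepsilon$.*
2. *For each $k\le n$ and each angle $\alpha$, a specified training point has prediction $\sigma(R\cos(\alpha-\theta_{t,k}))+o(1)$. The error tends to zero with $\varepsilon$, uniformly in $t$ and in the instance.*

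*The dataset is computable in time polynomial in $n$ and $\log(1/\varepsilon)$, given that many bits of $B$ and $\theta^0$.* (Proof in Appendix B.3.)

Next we construct a potential with a long, narrow valley that ends at the answer to a PSPACE-complete problem.

**Lemma 4.2.** *From a quantified Boolean formula $\Psi$ of length $\ell$ one can compute in polynomial time an integer $n$, a matrix $A$, a point $\theta^0\in\mathbb R^n$ and a number $M\ge10$, with $\|A\|,M\le2^{\operatorname{poly}(\ell)}$, such that $V(\theta)=|A\mathbf e(\theta)|^2$ has the following properties on an open set $U\ni\theta^0$.*

1. *$V(\theta^0)\le0.16$, and $V\ge0.24$ on $\partial U$.*
2. *$|\nabla V|^2\ge V/M$ on $U$.*
3. *If $\theta\in U$ and $V(\theta)\le1/M$, then $\sin\theta_n\ge\frac38$ if $\Psi$ is true, and $\sin\theta_n\le-\frac38$ if $\Psi$ is false.*

*Real entries are computed to any requested polynomial number of bits.* (Proof in Appendix B.4.)

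Together these yield the main result.

**Theorem 4.3.** *Let $\kappa>6$ and $\Delta=s(R/3)>0$. A polynomial-time algorithm maps each quantified Boolean formula $\Psi$ to a rational dataset whose linear kernel has $\|K\|\le\kappa$, an index $i$, an integer $t^*$ written in binary, and a rational $\varepsilon'>0$. Under either rule, every $\varepsilon'$-inexact run of C-GPC satisfies, for all $t\ge t^*$,*

$$
y_{t,i}\ge\tfrac12+\Delta\ \text{ if $\Psi$ is true},\qquad y_{t,i}\le\tfrac12-\Delta\ \text{ if $\Psi$ is false}.
$$

*Hence approximating $y_{t,i}$ with error less than $\Delta$ is PSPACE-hard.* (Proof in Appendix B.5.)

Unless $\mathsf P=\mathsf{PSPACE}$, the class $\|K\|\le\kappa$ therefore has a shortcut if and only if $\kappa\le6$. Since $\Delta\to\frac12$ as $\kappa\to\infty$, for a large constant $\kappa$ it is hard even to tell a prediction above $0.99$ from one below $0.01$.

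**Corollary 4.4.**

*(A) For each $q$ there is a dataset of $O(q^2)$ points in dimension $O(q)$, with linear kernel and $\|K\|\le\kappa$, on which one prediction alternates at least $4^q-1$ times between values $\ge\frac12+\Delta$ and values $\le\frac12-\Delta$, under either rule.*

*(B) For exact runs with the plug-in rule, the hardness also holds for the radial basis kernel, without the bound on $\|K\|$.* (Proof in Appendix B.6.)

For comparison, a prediction of data-centric regression with constant noise is a sum of at most $\operatorname{rank}K$ real exponentials in $t$. It changes sign at most $\operatorname{rank}K-1$ times.

### 4.2 Plug-in and Averaged Predictions

Under the plug-in rule, the normalizing constant supplies a Lyapunov function.

**Proposition 4.5.** *Under the plug-in rule, the predictions of C-GPC converge for every $K\succeq0$ and all labels.* (Proof in Appendix B.7.)

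By Theorem 4.3, the limit is PSPACE-hard to approximate.

The averaged rule also feeds the posterior variance back into the targets, and this destroys the gradient structure. Exchanging the two classes adds $\pi$ to every angle, so the motion of the angles must respect that symmetry. Up to arbitrarily small error, it is the only restriction.

**Theorem 4.6.** *Let $\kappa>6$. Let $X:\mathbb R^n\to\mathbb R^n$ be continuous and $2\pi$-periodic in each coordinate, with $X(\theta+\pi\mathbf 1)=X(\theta)$. Let $\theta^0\in\mathbb R^n$ and $\varepsilon>0$.*

*There are a finite dataset containing $n$ rescaled rings, with linear kernel and $\|K\|\le\kappa$, a number $h\in(0,\varepsilon)$, a step $t_0$ and angles $\theta_t$ such that*

$$
|\theta_{t_0}-\theta^0|\le\varepsilon,\qquad|\theta_{t+1}-\theta_t-hX(\theta_t)|\le h\varepsilon\quad\text{for all }t\ge t_0 .
$$

*For all $t\ge t_0$, the prediction of C-GPC under the averaged rule at the point of ring $k$ with angle $\alpha$ is within $\varepsilon$ of $\sigma(R\cos(\alpha-\theta_{t,k}))$.* (Proof in Appendix B.8.)

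### 4.3 Illustrative Example

Take $n=1$, $X\equiv1$ and $\varepsilon$ small. The decision boundary is a diameter of the ring, and it turns forever at almost constant speed. Every point of the ring changes class infinitely often. For large $\kappa$, its prediction keeps swinging between values below $0.01$ and above $0.99$. Together with Proposition 3.1, this shows that 6 is exactly the largest bound on $\|K\|$ that guarantees convergence under the averaged rule.

The rotation is driven by small clusters of extra points that share a latent coordinate. The fit at one point of a cluster changes the posterior variance at another, and hence changes its next target. When the two points load unequally on the shared coordinate, this influence is not reciprocal, which produces a net torque. Equation (9) below measures the asymmetry.

## 5 Related Works

We know of no earlier hardness or non-convergence result for C-GPC.

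**Self-Distillation.** The procedure is due to Borup and Andersen (2023), and its likelihood to Loaiza-Ganem and Cunningham (2019). For squared loss, repeated self-distillation is a spectral filter (Mobahi et al., 2020; Borup and Andersen, 2021; Pareek et al., 2024). Analyses for cross-entropy loss (Das and Sanghavi, 2023; Jeong and Chung, 2024; Dang et al., 2026) study statistical gains under structural assumptions on the features. They involve neither the normalizing constant nor the posterior variance.

**Hardness of Iterative Methods.** Prediction is known to be PSPACE-hard for homotopy methods (Goldberg et al., 2011), $k$-means (Roughgarden and Wang, 2016) and online gradient descent (Chatziafratis et al., 2019). The closest precedent is that symmetric Hopfield networks perform polynomial-space computation despite having a Lyapunov function (Orponen, 1996; Šíma and Orponen, 2003). Those constructions use saturated units and weights of very different sizes. Here the norm of the kernel must be arbitrarily close to 6, so we compute with nearly neutral angles instead. Anagnostides et al. (2026) find a threshold of a similar kind in performative prediction, for the problem of finding any stable point. For C-GPC that problem is trivial, since $z=0$ is always fixed.

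**Techniques.** Proposition 3.2 adapts the error analysis of the implicit Euler method by Nochetto et al. (2000). Proposition 4.1 is a quantitative phase reduction (Kuramoto, 1984). Lemma 4.2 uses the compute-and-erase idea of Bennett (1989), and is close in spirit to computation by linkages (Hopcroft et al., 1984). Proposition 4.5 recognizes the concave-convex procedure (Yuille and Rangarajan, 2003). Placing arbitrary dynamics on an attracting manifold, as in Theorem 4.6, is an idea of Smale (1976).

## 6 Conclusion

Unless $\mathsf P=\mathsf{PSPACE}$, the shortcuts known for the other GP self-distillation procedures have no general counterpart for C-GPC. The boundary is $\|K\|=6$, both for efficient prediction and for convergence with averaged targets. It remains open whether hardness persists for the radial basis kernel in fixed dimension, or after a random perturbation of the inputs.

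## A Additional details on steps and rings

### A.1 A single step

Since $\partial_vS=\frac12\partial_f^2S$, the function $S$ is smooth on $\mathbb R\times[0,\infty)$, with bounded derivatives of each order. The identity

$$
s(f+u)+s(f-u)=\frac{\sinh f}{\cosh f+\cosh u}
$$

gives $|S(f,v)|\le|s(f)|$. The formula $S(f,v)=\int s(f+u)(2\pi v)^{-1/2}e^{-u^2/2v}\,du$ extends $S$ to a bounded holomorphic function on $|\operatorname{Im}f|<1$, $|\arg v|<\pi/4$.

**Lemma A.1.** *On the set $K\succeq0$, $\|K\|\le\kappa$, $z\in[-\frac12,\frac12]^N$, the mode and the output of one step are Lipschitz in $(K,z)$ with constant $\operatorname{poly}(\kappa)\sqrt N$.*

*Proof.* For diagonal $0\preceq D\preceq I$,

$$
(I+KD)^{-1}=I-KD^{1/2}(I+D^{1/2}KD^{1/2})^{-1}D^{1/2},
$$

so this matrix has norm at most $1+\kappa$. Subtracting two instances of (1) gives, for such a $D$,

$$
(I+KD)(\tilde f-f)=K(\tilde z-z)+(\tilde K-K)(\tilde z-g(\tilde f)).
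$$

This proves the claim for $f$. The same norm bound and the resolvent identity prove it for $\Sigma$. More precisely, the changes of $K$ and $W$ have Frobenius norm at most $\sqrt N\|\tilde K-K\|$ and $O(|\tilde f-f|)$, which bounds the change of the diagonal of $\Sigma$. Finally, $S$ is Lipschitz. ∎

### A.2 A single ring

Let $\langle\cdot\rangle$ denote the average over $u=e(\alpha)$ with $\alpha$ uniform. For $w\in\mathbb R^2$ and $a\ge0$, put

$$
P(w)=\lambda w+\langle u\,\mu(u\cdot w)\rangle,\qquad
Q_a(w)=\big\langle u\,S\big(u\cdot w,\;a\,u^\top DP(w)^{-1}u\big)\big\rangle .
$$

Both maps commute with rotations and reflections. Hence $P(re(\theta))=p(r)e(\theta)$ and $Q_a(re(\theta))=q_a(r)e(\theta)$, where $p'\ge\lambda$ and $q_0'>0$. Let $T_a=p^{-1}\circ q_a$. We have

$$
\frac{q_0(r)-p(r)}r=\Big\langle\cos^2\!\alpha\;\frac{\rho(r\cos\alpha)}{r\cos\alpha}\Big\rangle-\lambda .
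$$

The average has negative derivative for $r>0$, and decreases from $\frac1{12}$ to $0$. So (3) has a unique positive solution $R$, and $R\to\infty$ as $\lambda\to0$. Moreover, the increasing map $T_0$ moves every positive $r\ne R$ strictly towards $R$, and $0<T_0'(R)<1$.

Define $r^\circ=T_0(r_1)>0$, where $\lambda r_1+q_0(r_1)=1/\pi$. Since $\langle\frac12|\cos\alpha|\rangle=1/\pi$, equation (2) shows that $r_1$ and $r^\circ$ are the limits, as $m\to\infty$, of the lengths of the first two weight vectors of an isolated ring.

**Lemma A.2.** *For small $a\ge0$ there are numbers $R_a$, with $R_a\to R_0=R$ as $a\to0$, such that the following holds for small $\beta>0$. Suppose that $w_t=r_te(\theta_t)$, $t\ge2$, satisfy $r_2\in[r^\circ/2,2r^\circ]$ and*

$$
P(w_{t+1})=Q_a(w_t)+d_t,\qquad|d_t|\le\beta .
$$

*Then the angles can be chosen so that $\theta_{t+1}-\theta_t=O(\beta)$ for all $t\ge2$. For $t\ge t_0=O(\log(1/\beta))$,*

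$$
r_t=R_a+O(\beta),\qquad\theta_{t+1}-\theta_t=\frac{d_t\cdot e'(\theta_t)}{p(R_a)}+O(\beta^2).
$$

*All constants and smallness thresholds depend only on $\lambda$.*

*Proof.* Take a compact interval $I\subset(0,\infty)$ whose interior contains $R$ and $[r^\circ/2,2r^\circ]$. Then $T_0$ maps $I$ into its interior. It is a contraction on a closed interval $I'$ centered at $R$, and some fixed iterate of $T_0$ maps $I$ into the interior of $I'$.

Since $T_a\to T_0$ in $C^1(I)$, these facts hold uniformly for small $a$. Let $R_a$ be the fixed point of $T_a$ in $I'$.

Taking lengths in the recursion gives $r_{t+1}=T_a(r_t)+O(\beta)$. So $r_t$ stays in $I$, enters $I'$ after boundedly many steps, and then approaches $R_a$ geometrically up to an error $O(\beta)$.

The component of the recursion along $e(\theta_t)$ shows that $\cos(\theta_{t+1}-\theta_t)>0$. The component along $e'(\theta_t)$ is

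$$
p(r_{t+1})\sin(\theta_{t+1}-\theta_t)=d_t\cdot e'(\theta_t).
$$

Both claims about the angles follow. ∎

**Quadrature.** For $|w|\le2/\lambda$ and $a\le1$, replacing $\langle\cdot\rangle$ by the average over a ring changes $P$, $DP$ and $Q_a$ by $O(\exp(-cm))$, for some $c=c(\lambda)>0$. Indeed, $\lambda I\preceq DP\preceq I$, so by Appendix A.1 the integrands are holomorphic in $\alpha$ and uniformly bounded on a fixed strip $|\operatorname{Im}\alpha|<c$. For a $2\pi$-periodic holomorphic function bounded by $b$ on that strip, the error of the $m$-point average is at most $2b/(\exp(cm)-1)$ (Trefethen and Weideman, 2014, Theorem 3.2).

## B Proofs from main text

### B.1 Proof of Proposition 3.1

Let $L(f)=f/6+\mu(f)$ and $E(b)=\int_0^bL^{-1}$. Since $\frac16\le L'\le\frac14$, the function $E$ is even and convex, $2b^2\le E(b)\le3b^2$, and $E'(b)\ge4b$ for $b\ge0$.

Let $f$ be the mode at a step $t\ge2$. From (1) and $K^2\preceq6K$ we get $|f|^2\le6f\cdot(z_{t-1}-\mu(f))$, that is, $f\cdot(z_{t-1}-L(f))\ge0$. As $E'(L(f_i))=f_i$, convexity gives

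$$
\sum_iE(z_{t-1,i})\ge\sum_iE(L(f_i)).
$$

For $u>0$, the ratio $(L(u)-s(u))/s(u)^3=(u/6-\rho(u))/s(u)^3$ is continuous and positive. It has a positive limit at $0$ and tends to infinity at infinity. It is therefore at least some $c>0$, and

$$
E(L(u))-E(s(u))\ge4s(u)\,(L(u)-s(u))\ge4c\,s(u)^4 .
$$

Put $E_t=\frac1N\sum_iE(z_{t,i})\le\frac34$. Using $|z_{t,i}|\le s(|f_i|)$ and Jensen's inequality, we obtain $E_{t-1}\ge E_t+\frac{4c}9E_t^2$. So either $E_t=0$, or $1/E_t-1/E_{t-1}$ is at least an absolute positive constant. Hence $E_t=O(1/t)$. ∎

### B.2 Proof of Proposition 3.2

By Lemma A.1 we may assume $K\succ0$. We may also assume $n\ge4$, since the bound is otherwise trivial. Write $|z|_K^2=z^\top Kz$ and $H(z)=\sum_i\int_0^{z_i}s^{-1}$. The function $H$ is 4-strongly convex on $[-\frac12,\frac12]^N$, and $0\le H\le H_0:=N\log2$.

Let $u_l$ be the centered predictions for the kernel $K/h$, and let $d_l=u_l-u_{l-1}$. Equation (1) becomes $Kd_l=-h\nabla H(u_l)$. Convexity gives $\sum_l|d_l|_K^2\le hH_0$. Subtracting consecutive equations and pairing with $d_{l+1}$ gives

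$$
|d_{l+1}|_K^2+8h|d_{l+1}|^2\le|d_l|_K^2 .
$$

Hence $|d_l|_K^2\le hH_0/l$, and for any $h>0$,

$$
\sum_{j>l}|d_j|^2\le\frac{H_0}{8l}. \tag{4}
$$

Now take $h=t/n$. Let $u(\tau)$ interpolate linearly between the values $u(lh)=u_l$, and let $\bar u(\tau)=u_l$ on $((l-1)h,lh]$. Define $v,\bar v$ in the same way with step 1.

We have $K\dot u=-\nabla H(\bar u)$, and $\bar u-u$ is a nonnegative multiple of $\dot u$. Therefore

$$
\nabla H(\bar u)\cdot(v-u)\le\nabla H(\bar u)\cdot(v-\bar u)\le H(v)-H(\bar u)-2|v-\bar u|^2 .
$$

Adding the symmetric inequality yields

$$
\frac{d}{d\tau}\frac12|u-v|_K^2+2|v-\bar u|^2\le[H(u)-H(\bar u)]+[H(v)-H(\bar v)].
$$

By convexity and telescoping, the two brackets have integrals at most $hH_0/2$ and $H_0/2$. Thus $\int_0^t|v-\bar u|^2\le hH_0/2$.

Let $p=\lfloor\sqrt n\rfloor\le n/2$. Some $\tau\in(t-ph,t]$ satisfies $|v(\tau)-\bar u(\tau)|^2\le H_0/(2p)$. By (4), Cauchy–Schwarz and $\lfloor\tau\rfloor\ge t/4$,

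$$
|u(t)-\bar u(\tau)|^2\le\frac{pH_0}{4n},\qquad|v(t)-v(\tau)|^2\le\frac{ph\,H_0}{8\lfloor\tau\rfloor}\le\frac{pH_0}{2n}.
$$

The triangle inequality gives $|u(t)-v(t)|^2\le(1+\frac12+\frac1{\sqrt2})^2H_0/\sqrt n\le4N/\sqrt n$. ∎

### B.3 Proof of Proposition 4.1

**Construction.** Put $\Gamma=(n/\varepsilon)^{c_1}$ and $\eta=(\varepsilon/n)^{c_2}$, where first $c_1$ and then $c_2$ is a sufficiently large constant. Choose $m=\Theta(\log(1/\eta))$, divisible by 4, so that the quadrature errors of Appendix A.2 are at most $\eta^2$.

Place $2n$ rings in orthogonal planes of $\mathbb R^{4n}$. Rings $k$ and $n+k$ both have axis $\theta^0_k$. Use the prior precision

$$
\Pi=m(\lambda I+\eta J),\qquad J=\frac1{\Gamma+1}\begin{pmatrix}0&B-\Gamma I\\B-\Gamma I&0\end{pmatrix}.
$$

Then $\|J\|\le1$, and the $2\times2$ diagonal blocks of $J$ vanish. Since $\sum_ix_ix_i^\top=\frac m2I$, we have $\|K\|\le1/(2(\lambda-\eta))<\kappa$.

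The dataset we output consists of rational approximations to the points $\Pi^{-1/2}x_i$, with Gram matrix within $\eta^3$ of $K$. By Lemma A.1, an $\eta^3$-inexact run on these points is an $\eta^2$-inexact run for $K$. We put $\varepsilon'=\eta^3$ and analyze the latter run. Let $w_t=(w_{t,k})_{k\le2n}$ solve (2) with the targets $z_{t-1}$.

**The first two steps.** For $\eta=0$ and an exact run, the rings decouple and each is symmetric about its axis. So $w_{2,k}$ points along that axis, and its length tends to $r^\circ$ as $m\to\infty$. By Lemma A.1, the actual $w_2$ differs from this by $O(N\eta)$.

**Later steps.** By (2), each block of $(\lambda I+\eta J)w_t$ has length at most 1. Hence $|w_t|=O(\sqrt n)$, and then $|w_{t,k}|\le2/\lambda$.

For $t\ge2$ the posterior precision is $m(D+\eta J)$, where $D\succeq\lambda I$ is block diagonal with blocks $DP(w_{t,k})+O(\eta^2)$. Now

$$
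(D+\eta J)^{-1}=D^{-1}-\eta D^{-1}JD^{-1}+O(\eta^2),
$$

and the middle term has vanishing diagonal blocks. So the posterior variance at a point $u$ of ring $k$ is $\frac1mu^\top DP(w_{t,k})^{-1}u+O(\eta^2)$. With $a=\chi/m$, equation (2) becomes

$$
P(w_{t+1,k})=Q_a(w_{t,k})-\eta(Jw_{t+1})_k+O(\eta^2).
$$

Apply Lemma A.2 to each ring with $\beta=O(\sqrt n\,\eta)$. Write $\phi_t,\phi'_t\in\mathbb R^n$ for the angles of the two groups of rings. At step $t_0$, each angle is within $O(N\eta)$ of its axis. For $t\ge t_0$ we have $w_{t+1}=R_a\,\mathbf e(\phi_t,\phi'_t)+O(n\eta)$. Consequently, in each coordinate,

$$
(\phi,\phi')_{t+1}=(\phi,\phi')_t-2h\big(\nabla\mathcal U(\phi_t,\phi_t')+O(n\eta\Gamma)\big), \tag{5}
$$

where

$$
\mathcal U=\mathbf e(\phi)^\top B\,\mathbf e(\phi')-\Gamma\sum_k\cos(\phi_k-\phi'_k),\qquad 2h=\frac{\eta R_a}{p(R_a)(\Gamma+1)} .
$$

**Merging the two groups.** Let $\psi=\phi-\phi'$ and $\theta=(\phi+\phi')/2$. By (5),

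$$
\psi_{t+1,k}=\psi_{t,k}-4h\Gamma\sin\psi_{t,k}+O(h\sqrt n).
$$

Since $4h\Gamma\le1$, the map $\psi\mapsto\psi-4h\Gamma\sin\psi$ is increasing. It follows that the interval $|\psi_k|\le c_3\sqrt n/\Gamma$ is invariant for a large constant $c_3$. This interval contains $\psi_{t_0,k}$.

When the two halves of (5) are averaged, the terms containing $\Gamma\sin\psi_k$ cancel. In each coordinate this leaves

$$
\theta_{t+1}=\theta_t-h\big(\nabla V(\theta_t)+O(n/\Gamma+n\eta\Gamma)\big).
$$

Our choice of $\Gamma$ and $\eta$ now gives claim 1.

For claim 2, take the point of ring $k$ whose angle is closest to $\alpha$. As $\varepsilon\to0$ we have $m\to\infty$. Hence the mesh $2\pi/m$, the variance $O(1/m)$, the difference $|w_{t,k}|-R$, the difference $\psi_{t,k}$ and the inexactness all tend to zero uniformly. ∎

### B.4 Proof of Lemma 4.2

Write $\Psi=\mathsf Q_qX_q\cdots\mathsf Q_1X_1\,\varphi(X)$. Below, $2^{\rm poly}$ stands for an explicitly computable bound of the form $2^{\operatorname{poly}(\ell)}$.

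**Step 1: a triangular machine.** We construct bits $b_1,\dots,b_L$, initially zero, which are updated simultaneously by

$$
b_k\leftarrow b_k\oplus c_k(b_1,\dots,b_{k-1}).
$$

Each $c_k$ is a Boolean formula of polynomial size. After $4^q$ updates, $b_L$ will be the truth value of $\Psi$.

The first $2q$ bits form a binary counter. Read them as base-4 digits $d_1,\dots,d_q$, least significant first, and put $X_j=d_j\bmod2$. Next come registers $a_{j,0},a_{j,1}$ for $j=1,\dots,q$, and finally the output bit.

Let $v_0=\varphi(X)$. For $j\ge1$, let $v_j$ be $a_{j,0}\wedge a_{j,1}$ if $\mathsf Q_j=\forall$, and $a_{j,0}\vee a_{j,1}$ otherwise. The updates are as follows.

- Flip $a_{j,i}$ when $d_1=\dots=d_{j-1}=2$, $X_j=i$ and $v_{j-1}=1$.
- Flip the output when all digits equal 2 and $v_q=1$.

We claim that whenever $d_1=\dots=d_j=2$, the value $v_j$ is that of $\mathsf Q_jX_j\cdots\mathsf Q_1X_1\varphi$ at the current $X_{j+1},\dots,X_q$. This is clear for $j=0$.

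For the inductive step, consider a block of $4^j$ updates during which the higher digits are constant. The condition $d_1=\dots=d_{j-1}=2$ occurs once for each of $d_j=0,1,2,3$. The first two occurrences write the two subformula values into the registers. The last two erase them, so the registers start every block at zero. At the third occurrence, before the update, both values are present. This proves the claim, and the case $j=q$ gives the output.

**Step 2: a curve that runs the machine.** The update is invertible, so the bits $b_k(j)$ are defined for all $j\in\mathbb Z$. Express $c_k$ with $\wedge$ and $\neg$, and replace these by $xy$ and $1-x$ to obtain a polynomial $\hat c_k$.

For $\nu\in\mathbb R$, define successively

$$
\begin{gathered}
\zeta_k=1-(1-\cos\pi\nu)\,\hat c_k\Big(\frac{1-\beta_1}2,\dots,\frac{1-\beta_{k-1}}2\Big)+\mathrm i\sin\pi\nu,\\
\xi_k^2=\frac{\zeta_k}{|\zeta_k|},\qquad\beta_k=\operatorname{Re}\xi_k+\operatorname{Im}\xi_k,
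\end{gathered}
$$

with $\xi_k$ continuous and $\xi_k(0)=1$. We show by induction on $k$ that this is well defined and that

$$
\beta_k(2j)=\beta_k(2j+1)=(-1)^{b_k(j)}. \tag{6}
$$

By the inductive hypothesis, $\zeta_k(2j)=1$ and $\zeta_k(2j+1)=(-1)^{c_k}$, with $c_k$ evaluated at time $j$. Also, $\zeta_k$ lies in the open upper half-plane on $(2j,2j+1)$ and in the open lower half-plane on $(2j+1,2j+2)$. So it never vanishes.

If $c_k=0$, then $\xi_k$ takes the same value at $2j$, $2j+1$ and $2j+2$. If $c_k=1$, then $\zeta_k$ winds once around the origin, and these values are $\xi_k(2j)$ times $1$, $\mathrm i$ and $-1$. This proves (6).

Because $c_k$ is a formula, all gate values of $\hat c_k$ and their derivatives are at most $2^{\rm poly}$ when all $|\xi_l|\le1$. So $\zeta_k$ is $\Lambda$-Lipschitz in $(\nu,\xi_1,\dots,\xi_{k-1})$ for the maximum norm, with $1\le\Lambda\le2^{\rm poly}$.

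If $|\nu-j|\le\Lambda^{-L}/2$ for an integer $j$, induction on $k$ gives

$$
|\xi_k(\nu)-\xi_k(j)|\le|\zeta_k(\nu)-\zeta_k(j)|\le\Lambda^k|\nu-j|\le\tfrac12 ,
$$

so $|\zeta_k|\ge\frac12$. For all other $\nu$ we have $|\zeta_k|\ge|\sin\pi\nu|\ge\Lambda^{-L}$. Hence

$$
|\zeta_k(\nu)|\ge2^{-\rm poly}\quad\text{for all }k\text{ and }\nu. \tag{7}
$$

**Step 3: quadratic equations.** Let $\tau^*=\sin(\pi/8)<0.383$ and $I=[\tau^*-\frac12,\tau^*+\frac12]$. For $\tau\in I$ put $\nu=2^{2q+4}\pi^{-1}\arcsin\tau$. Then $\tau=\tau^*$ corresponds to $\nu=2\cdot4^q$. The number $\exp(\mathrm i\pi\nu)$ is obtained from $\sqrt{1-\tau^2}+\mathrm i\tau$ by $2q+4$ squarings.

Introduce real variables $x$ for the following quantities, in their order of computation:

- $\sqrt{1-\tau^2}$ and the successive squares;
- for each $k$, the gates of $\hat c_k$ and the quantities $\zeta_k$, $|\zeta_k|$, $\zeta_k/|\zeta_k|$, $\xi_k$, $\beta_k$;
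- the output $x_{\rm out}=-\beta_L$.

Their defining equations have degree at most 2. They form a system $F(\tau,x)=0$ with as many equations as variables $x$, and with a continuous solution $x=\gamma(\tau)$.

Along this solution $\partial_xF$ is block triangular. Its diagonal blocks are $1$, $2\sqrt{1-\tau^2}$, $2|\zeta_k|$, $|\zeta_k|I_2$, and multiplication by $2\xi_k$. By (7), $|\det\partial_xF|\ge2^{-\rm poly}$.

We make two changes, treating $\tau$ like the other variables. First, for each product $x_ix_j$ with $i\ne j$, add a variable $x_{ij}$ with the equation $x_{ij}-x_i-x_j=0$, and replace the product by $(x_{ij}^2-x_i^2-x_j^2)/2$. Second, add a variable $x_0$ with the equation $x_0=0$, and replace every square $x_i^2$ by $x_i^2-x_0^2$. Taking Schur complements shows that neither change alters $|\det\partial_xF|$ on the curve.

Each equation is now a linear combination of $1$, the variables, and terms $x_i^2-x_0^2$. The variable $x_{\rm out}$ occurs only linearly.

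By Cramer's rule there is $M_0\le2^{\rm poly}$, with $M_0\ge2$, that bounds $\|D^2F\|$ and, along the curve, $|\gamma|$, $\|DF\|$ and $\|(\partial_xF)^{-1}\|$. In particular, $\gamma$ is $M_0^2$-Lipschitz. Define

$$
U=\Big\{(\tau,x):|\tau-\tau^*|<\tfrac12,\ |x-\gamma(\tau)|<\tfrac1{2M_0^2}\Big\},\qquad\Phi=(\tau-\tau^*,\;2M_0^3F).
$$

On $\overline U$ we have $\|(\partial_xF)^{-1}\|\le2M_0$ and $|F|\ge|x-\gamma(\tau)|/(2M_0)$. So $|\Phi|\ge\frac12$ on $\partial U$, whereas $|\Phi|=\tau^*$ at the starting point $(0,\gamma(0))$.

These bounds also give $M_1\le2^{\rm poly}$, with $M_1\ge100$, such that the following hold on $\overline U$:

- $\|D\Phi^{-1}\|\le M_1$;
- $|\Phi|\le2/M_1$ implies $|\nu-2\cdot4^q|\le\frac12$ and $|x_{\rm out}-\gamma_{\rm out}(\tau^*)|\le\frac14$.

By (6), $\gamma_{\rm out}(\tau^*)$ is $1$ if $\Psi$ is true and $-1$ otherwise.

**Step 4: angles.** Put $\theta_i=\arcsin(\delta x_i)$ for every variable except the output, including $\tau$ and $x_0$. Put $\theta_{\rm out}=\arcsin(x_{\rm out}/2)$, and let this be the last coordinate. On $\overline U$ we have $|x_{\rm out}|\le\sqrt2+\frac18<1.6$. For $\delta=2^{-\rm poly}$ small enough, this is therefore a change of coordinates on $\overline U$ whose derivative has norm at most 1.

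In $\Phi$, substitute

$$
x_i\mapsto\frac{\sin\theta_i}\delta,\qquad x_{\rm out}\mapsto2\sin\theta_{\rm out},\qquad1\mapsto\cos\theta_0,\qquad x_i^2-x_0^2\mapsto\frac{2(\cos\theta_0-\cos\theta_i)}{\delta^2}.
$$

The result has the form $\tilde\Phi=A\mathbf e(\theta)$. As a function of $(\tau,x)$, the difference $\tilde\Phi-\Phi$ has $C^1$ norm at most $\delta^22^{\rm poly}$ on $\overline U$. Choose $\delta$ to make this at most $1/(2M_1)$.

Let $V=|\tilde\Phi|^2$ and $M=M_1^2$, and transfer $U$ and the starting point to the coordinates $\theta$. Claims 1 and 3 follow from Step 3. Since $\|(D_\theta\tilde\Phi)^{-1}\|\le2M_1$, we have

$$
|\nabla V|=2\,|(D_\theta\tilde\Phi)^\top\tilde\Phi|\ge|\tilde\Phi|/M_1,
$$

which is claim 2. ∎

### B.5 Proof of Theorem 4.3

Take $V$ from Lemma 4.2. Let $1\le M_2\le2^{\rm poly}$ bound $\|A\|^2$, $|\nabla V|$ and $\|\nabla^2V\|$ on $\mathbb R^n$. Apply Proposition 4.1 to $B=A^\top A/M_2$, with $\varepsilon=2^{-\rm poly}$ small enough. With $h'=h/M_2$ we obtain

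$$
\theta_{t+1}=\theta_t-h'(\nabla V(\theta_t)+\epsilon_t),\qquad|\epsilon_t|^2\le(M_2\varepsilon)^2\le\frac1{2M^2}.
$$

On the segment from $\theta^0$ to $\theta_{t_0}$ we have $V\le0.17$, so this segment stays in $U$.

Suppose that $\theta_t\in U$, and let $\theta=\theta_t+\vartheta(\theta_{t+1}-\theta_t)$ with $\vartheta\in[0,1]$. Since $h'M_2\le1$, Taylor's theorem gives

$$
V(\theta)\le V(\theta_t)-\frac{\vartheta h'}2\big(|\nabla V(\theta_t)|^2-|\epsilon_t|^2\big).
$$

By claim 2 of Lemma 4.2,

$$
V(\theta)-\frac1{2M}\le\Big(1-\frac{\vartheta h'}{2M}\Big)\Big(V(\theta_t)-\frac1{2M}\Big).
$$

By induction, $V\le0.17$ along the whole polygonal path, which therefore never meets $\partial U$. Moreover, $V(\theta_t)\le1/M$ for all $t\ge t_0+(2M/h')\log M$. Let $t^*\le2^{\rm poly}$ be an upper bound for this number.

Let $i$ be the training point from claim 2 of Proposition 4.1 with $k=n$ and $\alpha=\pi/2$. Its prediction is $\sigma(R\sin\theta_{t,n})+o(1)$. Claim 3 of Lemma 4.2 and the inequality $\frac38>\frac13$ give the stated bounds for small $\varepsilon$. Deciding the truth of $\Psi$ is PSPACE-complete (Stockmeyer and Meyer, 1973). ∎

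### B.6 Proof of Corollary 4.4

(A) In Appendix B.4, keep the $2q+4$ squarings but use the machine with one bit and $c_1\equiv1$. Then $\xi_1=\exp(\mathrm i\pi\nu/2)$, so $(-1)^j\beta_1\ge1$ on $[2j,2j+1]$.

There are $O(q)$ bounded variables, and each equation has $O(1)$ terms. By Hadamard's inequality, every bound $2^{\rm poly}$ becomes $2^{O(q)}$. Hence $N=O(q^2)$.

For $\varepsilon=2^{-O(q)}$ small enough, $\nu$ moves from below $\frac12$ to at least $2\cdot4^q-\frac12$ in increments smaller than 1. It therefore visits the intervals $[2j,2j+1]$, $0\le j<4^q$, in order. Since $|x_{\rm out}+\beta_1|\le\frac18$ on $U$, the prediction at $i$ alternates at these visits as claimed.

(B) Each ring is closed under $x\mapsto-x$, with opposite labels on opposite points. Round the inputs so as to preserve this. Use the kernel $k(x,x')=l\exp(-|x-x'|^2/2l)$.

By uniqueness of the mode, all modes and targets are odd under $x\mapsto-x$. On odd vectors, $K$ acts as the matrix of the positive semidefinite kernel

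$$
\tfrac12\big(k(x,x')-k(x,-x')\big)=l\exp\Big(-\frac{|x|^2+|x'|^2}{2l}\Big)\sinh\frac{x\cdot x'}l=x\cdot x'+O(1/l).
$$

So the plug-in run for $k$ equals the plug-in run for this kernel. For $l=2^{\rm poly}$ large enough, Lemma A.1 makes it an $\varepsilon'$-inexact run for the linear kernel, and Theorem 4.3 applies. ∎

### B.7 Proof of Proposition 4.5

Factor $K$ as a Gram matrix and use (2) with $\Pi=I$. The real analytic function

$$
\mathcal L(w)=\tfrac12|w|^2-\sum_i\log C(\sigma(x_i\cdot w))
$$

equals $\mathcal A-\mathcal B$, where $\nabla\mathcal A=w+\sum_ix_i\mu(x_i\cdot w)$ and $\nabla\mathcal B=\sum_ix_is(x_i\cdot w)$. Here $\mathcal A$ is 1-strongly convex and $\mathcal B$ is convex. For $t\ge1$ the step is $\nabla\mathcal A(w_{t+1})=\nabla\mathcal B(w_t)$. Therefore

$$
\mathcal L(w_t)-\mathcal L(w_{t+1})\ge\tfrac12|w_{t+1}-w_t|^2,\qquad|\nabla\mathcal L(w_{t+1})|\le\tfrac14\|K\|\,|w_{t+1}-w_t|.
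$$

Also $|w_t|\le\sum_i|x_i|$. A bounded sequence that satisfies two such inequalities for a real analytic function converges, by the Łojasiewicz inequality (Attouch et al., 2013, Theorem 2.9). ∎

### B.8 Proof of Theorem 4.6

**Clusters.** Take $n$ rings with axes $\theta_k^0$ in orthogonal planes, and prior precision $m\lambda I$ on $w\in\mathbb R^{2n}$.

A *cluster of type* $(\phi_1,\phi_2,b_1,b_2)$, with $\phi_j\in\mathbb R^{2n}$ and $b_j\in[0,1]$, adds a new weight $\xi\sim\mathcal N(0,1)$ and four points. They have label 1 and latent values $\phi_j\cdot w\pm b_j\xi$.

Suppose that the targets agree within each $\pm$ pair. Then the log posterior is even in each $\xi$. So the mode has $\xi=0$, the Hessian does not link $\xi$ to any other weight, and the next targets again agree within pairs.

For $t\ge2$, with $f_j=\phi_j\cdot w$, the posterior variance of $\xi$ is therefore

$$
v=\big(1+2b_1^2\mu'(f_1)+2b_2^2\mu'(f_2)\big)^{-1}.
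$$

Define the force of the cluster and its torque by

$$
G(w)=\sum_{j=1}^2\phi_j\big[S(f_j,b_j^2v)-\mu(f_j)\big],\qquad X^G_k(\theta)=e'(\theta_k)\cdot G_k(R\,\mathbf e(\theta)), \tag{8}
$$

where $G_k$ is the $k$th block of $G$. Let $\mathcal C$ be the uniform closure of the nonnegative combinations of cluster torques. We show that $X\in\mathcal C$.

**Step 1: $\mathcal C$ is a linear space.** The compact group $O(2)^n$ acts on the vectors $\phi_j$, and thereby on $\mathcal C$ by pushing forward vector fields on the torus. The Haar average of any field $Y$ is zero, since rotations make it constant and reflections change the sign of each coordinate.

Let $Y\in\mathcal C$ and let $\mathcal O$ be a neighborhood of the identity. Then

$$
-\int_{\mathcal O}o_*Y\,do=\int_{\mathcal O^c}o_*Y\,do\in\mathcal C .
$$

Dividing by the measure of $\mathcal O$ and shrinking $\mathcal O$ gives $-Y\in\mathcal C$.

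Scaling both $\phi_j$ by $\varsigma$ replaces $G(w)$ by $\varsigma G(\varsigma w)$. Since $\mathcal C$ is a closed linear space, differentiation at $\varsigma=0$ shows that it contains the torque of every homogeneous Taylor component of every cluster force.

**Step 2: the Taylor components.** Identify $G$ with the one-form $G\cdot dw$. For odd $D$, let $\mathcal P_D$ be the space of one-forms whose coefficients are homogeneous polynomials of degree $D$. Let $\mathcal M_D\subseteq\mathcal P_D$ be the span of the degree-$D$ components of cluster forces. It is invariant under $GL_{2n}(\mathbb R)$, because the $\phi_j$ are arbitrary.

The type $(\phi_1,0,0,0)$ gives the form $\rho(f_1)\,df_1$. All odd Taylor coefficients of $\rho$ are nonzero, and powers of linear forms span the homogeneous polynomials. Hence $\mathcal M_D$ contains every exact form in $\mathcal P_D$.

Now take $\phi_1,\phi_2$ linearly independent and $b_1,b_2>0$. Since $\partial v/\partial f_j=-2b_j^2v^2\mu''(f_j)$, the exterior derivative of $G\cdot dw$ is $\Omega\,df_1\wedge df_2$, where

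$$
\Omega=2b_1^2b_2^2v^2\big[\,\partial_vS(f_1,b_1^2v)\,\mu''(f_2)-\partial_vS(f_2,b_2^2v)\,\mu''(f_1)\,\big]. \tag{9}
$$

Here $\partial_vS$ is the derivative in the second argument. We have $\mu''(f)=-f/120+O(f^3)$ and $\partial_vS(f,u)=\omega(u)f+O(f^3)$, with $\omega(u)=\frac12\mathbb E\,s'''(\sqrt uZ)$.

The coefficient of $f_1f_2$ in $\Omega$ is thus a nonzero multiple of $\omega(b_1^2v_0)-\omega(b_2^2v_0)$, where $v_0\in(0,1]$ is the value of $v$ at the origin. As $\omega'(0)=\frac14s^{(5)}(0)=\frac1{16}$, this coefficient is nonzero for small $b_1\ne b_2$.

For such $b_1,b_2$, the function $\Omega$ is real analytic on $\mathbb R^2$, bounded and nonconstant. It is therefore not a polynomial, and it has infinitely many nonzero homogeneous Taylor components. So $\mathcal M_D$ contains a form that is not closed, for infinitely many odd $D$.

By Pieri's rule (Fulton and Harris, 1991, §6.1), for a vector space $\mathcal V$ of dimension at least 2,

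$$
\operatorname{Sym}^D\mathcal V\otimes\mathcal V=\operatorname{Sym}^{D+1}\mathcal V\oplus\mathbb S_{(D,1)}\mathcal V,
$$

with both summands irreducible under $GL(\mathcal V)$. This holds over $\mathbb R$ as well, because the real general linear group is Zariski dense in the complex one. The first summand consists of the exact forms. Hence $\mathcal M_D=\mathcal P_D$ for infinitely many odd $D$.

On the torus, $|w|^2=nR^2$ is constant. Multiplying by powers of $|w|^2$ shows that $\mathcal C$ contains the torque of every odd polynomial vector field. The field with blocks $X_k(\theta)e'(\theta_k)$ at $w=R\,\mathbf e(\theta)$ is continuous and odd, because $X(\theta+\pi\mathbf 1)=X(\theta)$. The Stone–Weierstrass theorem, followed by taking odd parts, gives $X\in\mathcal C$.

**Step 3: the dataset.** Choose finitely many types, with forces $G^l$, and weights $c_l\ge0$ such that $|\sum_lc_lX^{G^l}-X|\le\varepsilon/2$ everywhere. From now on, constants may depend on these choices and on $n$.

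Let $\eta$ be small and $m\ge\eta^{-2}$. Add $\lfloor\eta mc_l/2\rfloor$ clusters of type $l$ to the rings. Rescaling the $w$-coordinates of all inputs by $(m\lambda)^{-1/2}$ turns the prior into the linear kernel. The sum of the outer products of the rescaled inputs is block diagonal, with blocks $\frac1{2\lambda}I+O(\eta)$ and $2b_1^2+2b_2^2\le4$. Hence $\|K\|\le\kappa$ for small $\eta$.

By (2), the weights $w_t$ are bounded and their posterior covariance is $O(1/m)$. After division by $m$, the equations for the first two steps differ by $O(\eta)$ from those of isolated rings with $m=\infty$. The left sides of the latter are $\lambda$-strongly monotone, so $w_{2,k}=r^\circ e(\theta_k^0)+O(\eta)$.

For $t\ge2$, equations (2) and (8) give

$$
P(w_{t+1,k})=Q_0(w_{t,k})+\eta\sum_lc_lG^l_k(w_t)+O\big(\eta|w_{t+1}-w_t|+1/m\big).
$$

Apply Lemma A.2 with $a=0$ and $\beta=O(\eta)$. We obtain $|\theta_{t_0}-\theta^0|=O(\eta\log(1/\eta))$. For all $t\ge t_0$ we obtain $|w_{t,k}|=R+O(\eta)$ and $|w_{t+1}-w_t|=O(\eta)$, and therefore

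$$
\theta_{t+1}-\theta_t=\frac\eta{p(R)}\sum_lc_lX^{G^l}(\theta_t)+O(\eta^2).
$$

The prediction at angle $\alpha$ on ring $k$ is $\sigma(R\cos(\alpha-\theta_{t,k}))+O(\eta)$. Taking $h=\eta/p(R)$ and $\eta$ small proves the theorem. ∎
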